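# Fixed versus Scheduled Sensors for Kalman Filtering: Worst-Case Log-Det Gaps, Greedy Guarantees, and Extremal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the $\log\det$ error of an optimal sensor placement can be improved if the sensors may change at every step. We consider linear time-invariant systems with $n$ states and identity process-noise covariance, in which $r$ states are measured per step with a common noise variance. The *gap* is the ratio between the long-run error reductions of the best schedule and of the best fixed placement. We make three contributions. First, we show that the worst-case gap has four regimes, depending on the state matrix $A$. For $\|A\|_2\le\mu<1$, its supremum over all $n$ is an explicit function of $\mu$. For $\|A\|_2\le1$, it lies between $\sqrt{n/r}$ and $\sqrt{n/r}+1$, and equals $\sqrt n$ when $r=1$. For spectral radius at most one, it grows as $(n/r)/\log(n/r)$, up to constant factors. For $\|A\|_2\le\mu$ with any $\mu>1$, it is exactly $n/r$. Second, for spectral radius at most one, we prove a diminishing returns inequality that compares a placement with all schedules. Third, for $\|A\|_2\le 1$, we show that $l$ greedily placed sensors attain a fraction $1-e^{-l/\sqrt{r(n+r-1)}}$ of the best schedule's long-run reduction. For such systems with identity initial covariance, we also determine the worst-case gap on every finite interval, up to absolute constants.

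## I. Introduction

A sensor that stays at one point of a slowly varying field keeps reporting nearly the same value, while a sensor that visits many points sees something new at each of them. Moving or switching sensors, however, requires more hardware than installing a few of them once. A designer should therefore know how much accuracy is lost by keeping the sensors fixed.

We study this question in the framework of Tzoumas, Jadbabaie and Pappas [1]. They evaluate a placement by the $\log\det$ of the error covariance of the initial condition and process noise. They prove that this error is supermodular, and deduce that $l$ greedily placed sensors attain a fraction $1-e^{-l/r}$ of the error reduction of the best $r$ *fixed* sensors. They distinguish placement from scheduling, and name an extension to scheduling as future work. We determine how far their optimum can be from the best schedule, and what becomes of their guarantee against this stronger benchmark. Unless stated otherwise, the system is time-invariant, and the initial condition and process noise have identity covariance. We make three contributions.

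First, we identify the fundamental limits of scheduling. Let $\Gamma$ be the ratio between the long-run error reductions of the best schedule and the best placement, each measuring $r$ of the $n$ states per step. Let $q=n/r$. The supremum of $\Gamma$ over each class below, and over the measurement noise variance, is as follows.

| Class of state matrices | Worst-case gap | Extremal systems |
|---|---|---|
| $\lVert A\rVert_2\le\mu$, $0<\mu<1$, any $n$ | exactly $g(\mu)$ | $\mu I$ |
| $\lVert A\rVert_2\le 1$ | in $[\sqrt q,\sqrt q+1]$; exactly $\sqrt n$ if $r=1$ | $I$ |
| spectral radius $\le 1$ | $\Theta(q/\log q)$ as $q\to\infty$ | integrator chains |
| $\lVert A\rVert_2\le\mu$, $\mu>1$ | exactly $q$ | $\mu I$ |

Here
$$
g(\mu)\equiv 1+\max_{u>0}\frac1u\log\Big(1+\frac{\mu^2}{1-\mu^2}(1-e^{-u})^2\Big).\tag{1}
$$

The bound $\Gamma\le n/r$ follows at once from [1], and we know of no better worst-case bound in the literature for these classes. The closest studies use other metrics or benchmarks. Nozari, Pasqualetti and Cortés [2] compare time-varying with time-invariant actuator selection, mainly for the trace of the controllability Gramian. That metric is additive over time, so it does not penalize redundancy. Siami, Olshevsky and Jadbabaie [3] compare sparse schedules with the use of all actuators. Le Ny, Feron and Dahleh [4] show, for decoupled continuous-time systems, that fast switching approaches the value of a convex relaxation. Some of our examples exploit the same averaging effect.

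Second, we extend the diminishing returns property from placements to schedules. By [1], adding $r$ fixed sensors to a placement gains at most $r$ times as much as adding the best single one. We prove that, when $\|A\|_2\le1$, adding $r$ *scheduled* sensors gains at most $\sqrt{r(n+r-1)}$ times as much in the long run. No factor below $\sqrt{nr}$ is valid.

In contrast to the results of [1], this does not follow from supermodularity. Time-variant systems with $\|A_t\|_2\le1$ also have a supermodular error, yet we show that their gap approaches $n/r$.

Third, we obtain guarantees for the greedy algorithm of [1] against the best schedule. For $\|A\|_2\le 1$, the long-run factor is $1-e^{-l/\sqrt{r(n+r-1)}}$. We also prove that, on the interval $[0,k]$ and for $\|A\|_2\le\mu\le1$, the worst-case gap is within absolute constants of
$$
\sqrt{\min\{n/r,\ k+1,\ 1/(1-\mu^2)\}}.
$$

In comparison, the greedy guarantees in [1], [5], [6] and the hardness results in [7] compare a placement with other placements. The guarantees in [8], [9] compare a schedule with other schedules.

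Section II sets up the problem. Section III proves limits on schedules, Section IV the diminishing returns inequality, and Section V the greedy and finite-interval guarantees. Section VI constructs the extremal systems, and Section VII lists what remains open.

## II. Problem Formulation

*Notation.* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $\operatorname{spr}$ for the spectral radius, and $\preceq$ for the positive semi-definite order. For symmetric $X$, the matrix $X_+$ is obtained by setting its negative eigenvalues to zero. Logarithms are natural, $\mathbb C(\cdot)$ denotes covariance, and $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$. If $\operatorname{spr}(A)<1$, we let
$$
\Pi(A)\equiv\sum_{j\ge0}A^j(A^j)^\top .
$$

### A. System and Estimation Framework

Consider the system
$$
x_{t+1}=Ax_t+w_t,\qquad y_{i,t}=c_i^\top x_t+v_{i,t},
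$$
where $x_t\in\mathbb R^n$ and $i$ ranges over a finite set of sensors with $c_i\neq0$.

**Assumption 1 (Uncorrelated, normalized noise).** The variables $x_0$, $w_t$ and $v_{i,t}$ are mutually uncorrelated, with $\mathbb C(x_0)=\mathbb C(w_t)=I$ and $\mathbb C(v_{i,t})=1$.

In [1], each sensor measures one state with noise variance $\sigma^2$. This is the case $c_i=\sqrt\nu\,e_i$, $i\in[n]$, with $\nu=\sigma^{-2}$, which we call *state sensors*. All our examples use state sensors. All our upper bounds, except Proposition 3, hold for arbitrary $c_i$.

**Definition 1 (Schedule and placement).** A *schedule* is a sequence of sensor sets $\mathcal S_0,\dots,\mathcal S_k$, where $\mathcal S_t$ is read at time $t$. A *placement* is a constant schedule.

Let $C_{\mathcal S}$ have rows $c_i^\top$, $i\in\mathcal S$. Put $N_{\mathcal S}=C_{\mathcal S}^\top C_{\mathcal S}$ and $N_t=N_{\mathcal S_t}$. Let $\Sigma$ be the error covariance of the best linear estimate of $z=(x_0,w_0,\dots,w_{k-1})$. The $\log\det$ error of [1] is $\log\det\Sigma$.

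**Definition 2 (Information).** The *information* of a schedule is its reduction of the $\log\det$ error:
$$
J_k\equiv\log\det\mathbb C(z)-\log\det\Sigma .
$$

**Proposition 1 (Closed formulas, and the effect of damping).** *Allow time-variant $A_t$ and arbitrary $N_t\succeq0$. Define*
$$
P_0=I,\qquad P_t^+=(P_t^{-1}+N_t)^{-1},\qquad P_{t+1}=I+A_tP_t^+A_t^\top,
$$
$$
Y_k=N_k,\qquad Y_t=N_t+A_t^\top Y_{t+1}(I+Y_{t+1})^{-1}A_t .
$$
*For every $t\in[0,k]$,*
$$
J_k=\sum_{s<t}\log\det(I+N_sP_s)+\log\det(I+P_tY_t)+\sum_{s>t}\log\det(I+Y_s).\tag{2}
$$
*In particular,*
$$
J_k=\sum_{t=0}^k\log\det(I+N_tP_t).\tag{3}
$$
*Moreover, for $0<\rho\le1$ and any fixed schedule,*
$$
0\le J_k(A)-J_k(\rho A)\le 2nk\log(1/\rho).\tag{4}
$$

*Proof.* The map $z\mapsto(x_0,\dots,x_k)$ has determinant one. Hence $J_k$ is the $\log\det$ of the quadratic form
$$
\|x_0\|^2+\sum_{t<k}\|x_{t+1}-A_tx_t\|^2+\sum_{t\le k}x_t^\top N_tx_t.\tag{5}
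$$
Eliminate $x_0,\dots,x_{t-1}$ by Schur complements. The pivots have determinants $\det(I+N_sP_s)\det P_{s+1}/\det P_s$. Then eliminate $x_k,\dots,x_{t+1}$, with pivots $I+Y_s$. The remaining block is $P_t^{-1}+Y_t$. This proves (2), and $t=k$ gives (3).

If one matrix $A_t$ is replaced by $\rho A_t$, only $Y_t$ changes in (2). Its new value lies between $\rho^2Y_t$ and $Y_t$. Thus $J_k$ decreases by an amount in $[0,2n\log(1/\rho)]$. Doing this for each $t<k$ proves (4). ∎

By (5), reading more sensors cannot decrease $J_k$. Also, $P_t\preceq\Pi(A)$ whenever $\operatorname{spr}(A)<1$.

### B. Placement and Scheduling Framework

Fix $1\le r\le n$. Let $J_k^\star$ be the largest information of a schedule with $|\mathcal S_t|\le r$ for all $t$. Let $J_k(\mathcal S)$ be the information of the placement $\mathcal S$.

The recursion for $P_t$ is monotone, and $P_t\succeq P_0$. Therefore, concatenating two schedules yields at least the sum of their informations. Since $J_k=O(k+1)$ by (5), Fekete's lemma shows that the *rates*
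$$
R^\star\equiv\lim_{k\to\infty}\frac{J_k^\star}{k+1}=\sup_k\frac{J_k^\star}{k+1},\qquad R(\mathcal S)\equiv\lim_{k\to\infty}\frac{J_k(\mathcal S)}{k+1}
$$
exist. By (4), the rates for $\rho A$ increase to those for $A$ as $\rho\uparrow1$.

Formula (2) remains valid for any initial covariance $P_0\succ0$. Taking $t=0$ in it shows that the rates do not depend on $P_0$.

**Definition 3 (Gap).**
$$
\Gamma_k\equiv\frac{J_k^\star}{\max_{|\mathcal S|\le r}J_k(\mathcal S)},\qquad \Gamma\equiv\frac{R^\star}{\max_{|\mathcal S|\le r}R(\mathcal S)}.
$$

We often use the scalar system $A=a$, $c^2=\nu$, measured at every step. There $p_t=\nu P_t$ satisfies $p_{t+1}=\nu+a^2p_t/(1+p_t)$. Hence the information per step increases to the positive solution $u=u(a,\nu)$ of
$$
\nu=(1-e^{-u})(e^u-a^2).\tag{6}
$$
For $a=1$, this reads $\nu=4\sinh^2(u/2)$. For $|a|\le1$, it implies $u\le\sqrt\nu$.

### C. Problems

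**Objective 1 (Limits of scheduling).** Determine the worst-case gap under a bound on $\|A\|$ or on $\operatorname{spr}(A)$.

**Objective 2 (Placements that compete with schedules).** Find a placement of $l$ sensors whose rate is a guaranteed fraction of $R^\star$.

## III. Fundamental Limits in Sensor Scheduling

In this section, we bound the rate of any schedule by the rates of placements. We begin with a standard fact on the algebraic Riccati equation [10].

**Fact 1.** *If $\operatorname{spr}(A)<1$ and $N\succeq0$, there is a $Y\succeq0$ such that*
$$
Y=N+A^\top Y(I+Y)^{-1}A,\qquad \operatorname{spr}\big((I+Y)^{-1}A\big)<1.\tag{7}
$$

**Proposition 2 (The rate of a placement, and the system that remains).** *Let $\operatorname{spr}(A)<1$, and let $Y$ satisfy (7) for $N=N_{\mathcal S}$. With $G(\omega)=(I-e^{\mathrm i\omega}A)^{-1}$,*
$$
R(\mathcal S)=\log\det(I+Y)=\big\langle\log\det(I+C_{\mathcal S}GG^*C_{\mathcal S}^\top)\big\rangle.\tag{8}
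$$
*Let $T=(I+Y)^{-1/2}$, and consider the system with matrix $\tilde A=TAT$ and sensors $Tc_i$, $i\notin\mathcal S$. Then $\operatorname{spr}(\tilde A)<1$, $\|\tilde A\|\le\|A\|$, and its rates satisfy*
$$
\tilde R(\{i\})=R(\mathcal S\cup\{i\})-R(\mathcal S),\qquad R^\star\le R(\mathcal S)+\tilde R^\star.\tag{9}
$$

*Proof.* The matrix $\tilde A$ is similar to $F=(I+Y)^{-1}A$, and $\|T\|\le1$. This gives the two claims on $\tilde A$.

Put $\tilde x_t=T^{-1}x_t$ and $E=Y-N_{\mathcal S}\succeq0$. Expanding and using (7),
$$
\begin{aligned}
&\|x_0\|^2+\sum_{t<k}\|x_{t+1}-Ax_t\|^2+\sum_{t\le k}x_t^\top N_{\mathcal S}x_t+x_k^\top Ex_k\\
&\qquad=\|\tilde x_0\|^2+\sum_{t<k}\|\tilde x_{t+1}-\tilde A\tilde x_t\|^2 .
\end{aligned}
$$
Add to both sides the measurement terms of any schedule $(\mathcal S_t)$ disjoint from $\mathcal S$, and take determinants. The terminal term $E$ raises the $\log\det$ by at most $\log\det(I+E\,\Pi(A))$. Hence
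$$
J_k\big((\mathcal S\cup\mathcal S_t)_t\big)=(k+1)\log\det(I+Y)+\tilde J_k\big((\mathcal S_t)_t\big)+O(1),
$$
uniformly in $k$ and in the schedule. The choice $\mathcal S_t=\emptyset$ gives the first equality in (8), and $\mathcal S_t=\{i\}$ gives the equality in (9). Adding $\mathcal S$ to an optimal schedule gives the inequality in (9).

Finally, for $|\zeta|=1$, equation (7) gives
$$
(I-\zeta A)^*(I-\zeta A)+N_{\mathcal S}=(I-\zeta F)^*(I+Y)(I-\zeta F).
$$
Since $A$ and $F$ are stable, $\log|\det(I-\zeta A)|$ and $\log|\det(I-\zeta F)|$ have mean zero on the unit circle. The second equality in (8) follows. ∎

Our first limit does not depend on the system's size.

**Theorem 1 (Strict contractions).** *If $\|A\|\le\mu$ with $0<\mu<1$, then $\Gamma\le g(\mu)$.*

*Proof.* By (4), we may assume $\|A\|<\mu$. Write $\Pi=\Pi(A)$. By (3),
$$
R^\star\le\max_{|\mathcal S|\le r}\log\det(I+C_{\mathcal S}\Pi C_{\mathcal S}^\top).
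$$
Fix $\mathcal S$, and put $C=C_{\mathcal S}$ and $\Xi=C\Pi C^\top$. It suffices to prove $\log\det(I+\Xi)\le g(\mu)R(\mathcal S)$.

*Step 1: the spectrum is a Poisson average.* Let $B=A/\mu$. Then
$$
\Pi-B\Pi B^\top=\sum_{j\ge0}A^j(I-BB^\top)(A^j)^\top\succeq0 .
$$
Therefore,
$$
\begin{aligned}
H(\theta)&\equiv C(I-e^{\mathrm i\theta}B)^{-1}(\Pi-B\Pi B^\top)(I-e^{\mathrm i\theta}B)^{-*}C^\top\\
&=\Xi+\sum_{j\ge1}C\big(e^{\mathrm ij\theta}B^j\Pi+e^{-\mathrm ij\theta}\Pi(B^j)^\top\big)C^\top
\end{aligned}
$$
is positive semi-definite and has mean $\Xi$. Since $\Pi-A\Pi A^\top=I$, the function $K=CGG^*C^\top$ has the same expansion with $A$ in place of $B$. Thus $K(\omega)=\langle p(\omega-\cdot)H\rangle$, where
$$
p(\omega)=\sum_{j\in\mathbb Z}\mu^{|j|}e^{\mathrm ij\omega}=\frac{1-\mu^2}{|1-\mu e^{\mathrm i\omega}|^2}.
$$

*Step 2: rearrangement.* This step is a form of Lorentz's inequality [11], which we prove directly. For $s\ge0$, let $K_s(\omega)=\langle\min\{p(\omega-\cdot),s\}H\rangle$. Then $K_s\preceq s\Xi$, and so
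$$
\frac{d}{ds}\log\det(I+K_s(\omega))\ge\operatorname{tr}\Big[(I+s\Xi)^{-1}\big\langle\mathbf 1\{p(\omega-\cdot)>s\}H\big\rangle\Big].
$$
Average over $\omega$ and integrate over $s$. By (8),
$$
R(\mathcal S)\ge\int_0^\infty\langle\mathbf 1\{p>s\}\rangle\operatorname{tr}\big[(I+s\Xi)^{-1}\Xi\big]\,ds=\langle\log\det(I+p\,\Xi)\rangle .
$$

*Step 3: the scalar comparison.* Let $\xi>0$ be an eigenvalue of $\Xi$. By (8), $\langle\log(1+\xi p)\rangle$ equals $u=u(\mu,(1-\mu^2)\xi)$. Equation (6) can be rewritten as
$$
1+\xi=e^u\Big(1+\frac{\mu^2}{1-\mu^2}(1-e^{-u})^2\Big).\tag{10}
$$
Hence $\log(1+\xi)\le g(\mu)u$. Summing over the eigenvalues completes the proof. ∎

Let $g_0=\max_{s>0}s^{-1}\log(1+s^2)\approx0.805$. Since $1-e^{-u}\le u$,
$$
g(\mu)\le1+g_0\,\frac{\mu}{\sqrt{1-\mu^2}}.\tag{11}
$$
Taking $u$ proportional to $\sqrt{1-\mu^2}$ in (1) shows that the ratio of the two sides tends to one as $\mu\uparrow1$. Thus $g$ diverges, and at $\mu=1$ we need a bound that involves the system's size.

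**Theorem 2 (Contractions).** *Let $\|A\|\le1$ and $\lambda>0$, and suppose that $R(\{i\})\le\lambda$ for every sensor $i$. Then*
$$
\sinh\frac{R^\star}{2r}\le\sqrt{\frac{n+r-1}{r}}\,\sinh\frac\lambda2.\tag{12}
$$
*In particular, $R^\star\le\lambda\sqrt{r(n+r-1)}$.*

*Proof.* By (4), we may assume $\|A\|<1$. Put $\eta=e^\lambda-1$ and $\beta=e^{-\lambda}$, so that $\beta\eta=1-\beta$. Let
$$
Q=\sum_{j\ge0}\beta^jA^j(A^j)^\top=I+\beta AQA^\top.
$$

*Step 1: every sensor is short in the metric $Q$.* Let $Y$ satisfy (7) for $N=c_ic_i^\top$. By (8),
$$
1+\operatorname{tr}Y\le\det(I+Y)\le1+\eta.
$$
So $Y\preceq\eta I$, and (7) gives $Y\succeq c_ic_i^\top+\beta A^\top YA$. Iterating and taking traces, we obtain $c_i^\top Qc_i\le\operatorname{tr}Y\le\eta$.

*Step 2: a change of coordinates.* Since $AA^\top\preceq I$, a termwise comparison gives $AQA^\top\preceq Q$. In the coordinates $Q^{-1/2}x$, the state matrix $B=Q^{-1/2}AQ^{1/2}$ therefore satisfies $\|B\|\le1$. The sensors have squared norm at most $\eta$. The initial condition and the process noise have covariance $Q^{-1}=I-\beta BB^\top$.

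For the rest of the proof, we work in these coordinates and fix a schedule. Formula (3) is unchanged, and the recursion becomes
$$
P_0\preceq I,\qquad P_{t+1}=I+B(P_t^+-\beta I)B^\top .
$$
Define
$$
M_0=I,\qquad M_t^+=(M_t^{-1}+N_t)^{-1},\qquad M_{t+1}=I+B(M_t^+-\beta I)_+B^\top .
$$
By induction, $M_t\succeq P_t$ and $M_t\succeq I$. In particular, $J_k\le\sum_t\log\det(I+N_tM_t)$.

*Step 3: a trace balance.* Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $N_t$. Their sum is at most $r\eta$, so $\sum_j(\nu_j-\eta)_+\le(r-1)\eta$. Since $M_t^+\succeq(I+N_t)^{-1}$, the monotonicity of eigenvalues gives
$$
\operatorname{tr}(\beta I-M_t^+)_+\le\sum_j\Big(\frac1{1+\eta}-\frac1{1+\nu_j}\Big)_+\le\beta\sum_j(\nu_j-\eta)_+\le(r-1)(1-\beta).
$$
Write $D_t=\operatorname{tr}(M_t-M_t^+)$. Since $\|B\|\le1$,
$$
\begin{aligned}
\operatorname{tr}(M_{t+1}-I)&\le\operatorname{tr}(M_t^+-\beta I)+\operatorname{tr}(\beta I-M_t^+)_+\\
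&\le\operatorname{tr}(M_t-I)-D_t+(n+r-1)(1-\beta).
\end{aligned}
$$
Summing over $t$, and using $M_0=I\preceq M_{k+1}$,
$$
\sum_{t=0}^kD_t\le(k+1)(n+r-1)(1-\beta).\tag{13}
$$

*Step 4: information consumes trace.* Perform each update $M_t\mapsto M_t^+$ as $r$ successive scalar updates, padding with zero vectors if necessary. An update of a matrix $M$ by a vector $c$ contributes $u=\log(1+c^\top Mc)$ to $\log\det(I+N_tM_t)$. By the Cauchy–Schwarz inequality, it lowers the trace by
$$
\frac{\|Mc\|^2}{1+c^\top Mc}\ge\frac{(c^\top Mc)^2}{\eta(1+c^\top Mc)}=\frac{4\sinh^2(u/2)}{\eta}.
$$
Let $\bar u$ be the mean of the $r(k+1)$ values of $u$, so that $J_k\le r(k+1)\bar u$. The function $\sinh^2(u/2)$ is convex, and $\eta(1-\beta)=4\sinh^2(\lambda/2)$. Hence (13) gives
$$
r\sinh^2(\bar u/2)\le(n+r-1)\sinh^2(\lambda/2).
$$
This proves (12). The last claim follows from $a\sinh s\le\sinh(as)$ for $a\ge1$ and $s\ge0$. ∎

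The norm bound was essential in Steps 2 and 3. If only the eigenvalues of $A$ are restricted, the state can have large transient growth. Nevertheless, a logarithmic saving remains.

**Theorem 3 (Spectral radius at most one).** *Let $\operatorname{spr}(A)\le1$ and $\lambda>0$, and suppose that $R(\{i\})\le\lambda$ for every sensor $i$. Then, for every $L>0$,*
$$
R^\star\le\lambda\big(r+re^L+4n/L\big).
$$

*Proof.* By (4), we may assume $\operatorname{spr}(A)<1$. For a sensor $c$, let
$$
h(\zeta)=\log\big(1+\|c^\top(I-\zeta A)^{-1}\|^2\big).
$$
This is the logarithm of a sum of squared moduli of holomorphic functions, so it is subharmonic near the closed unit disc. It is non-negative, and by (8) its mean on the unit circle is at most $\lambda$.

Let $\rho=L/(L+2\lambda)$. A subharmonic function lies below its Poisson integral. Hence, on the circle $|\zeta|=\rho$, the mean of $h$ is at most $\lambda$, and
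$$
h\le\lambda\,\frac{1+\rho}{1-\rho}=\lambda+L.
$$
By Parseval's identity and $e^h-1\le he^h$,
$$
c^\top\Pi(\rho A)c=\big\langle e^{h(\rho e^{\mathrm i\omega})}-1\big\rangle\le\lambda e^{\lambda+L}.
$$
Thus, in the system with matrix $\rho A$, each scalar measurement contributes at most $\log(1+\lambda e^{\lambda+L})\le\lambda(1+e^L)$. By (4), returning to $A$ adds at most $2n\log(1+2\lambda/L)\le4n\lambda/L$ per step. ∎

## IV. Submodularity in Placement and Scheduling

Theorems 2 and 3 compare a schedule with a single fixed sensor. Since several fixed sensors may be redundant, we need the same comparison for marginal gains. We first record what submodularity alone provides.

**Fact 2 ([1, Theorem 2]).** *For any, possibly time-variant, system with state sensors, $\mathcal S\mapsto J_k(\mathcal S)$ is non-decreasing and submodular. That is, the gain from adding a sensor is non-negative and does not increase as $\mathcal S$ grows.*

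**Proposition 3 (The bound from submodularity).** *For any, possibly time-variant, system with state sensors, $\Gamma_k\le n/r$.*

*Proof.* Order all $n$ sensors greedily. By Fact 2, their gains are non-increasing. Hence the first $r$ collect at least $(r/n)J_k([n])\ge(r/n)J_k^\star$. ∎

For the main result of this section, define
$$
m\equiv\begin{cases}\sqrt{r(n+r-1)},&\text{if }\|A\|\le1,\\[2pt] \min_{L>0}\,(r+re^L+4n/L),&\text{if }\operatorname{spr}(A)\le1.\end{cases}\tag{14}
$$
When both conditions hold, either value may be used. In both cases, $m\ge r$.

**Theorem 4 (Diminishing returns against schedules).** *Under either condition in (14), every placement $\mathcal S$ satisfies*
$$
R^\star\le R(\mathcal S)+m\max_i\big[R(\mathcal S\cup\{i\})-R(\mathcal S)\big].
$$

*Proof.* The claim is trivial if $\mathcal S$ contains all sensors. Otherwise, by (4), it suffices to prove it for $\rho A$ with $\rho<1$. So assume $\operatorname{spr}(A)<1$.

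The system $\tilde A$ of Proposition 2 satisfies the same condition in (14) as $A$. By (9), its single-sensor rates are the marginal gains at $\mathcal S$. Apply Theorem 2 or Theorem 3 to this system, and substitute the resulting bound on $\tilde R^\star$ into (9). ∎

In this sense, $r$ scheduled sensors are worth at most $m$ fixed ones. For contractions with $n\gg r$, this number is essentially the geometric mean of $r$ and $n$.

## V. Algorithms for Sensor Placement against Schedules

We now apply the greedy rule of [1, Algorithm 4] to the rate. For stable $A$, each evaluation of the rate requires one solution of (7).

**Algorithm 1 (Greedy placement).** Start from $\mathcal G_0=\emptyset$. While sensors remain, obtain $\mathcal G_{l+1}$ by adding to $\mathcal G_l$ a sensor $i\notin\mathcal G_l$ that maximizes $R(\mathcal G_l\cup\{i\})$.

**Theorem 5 (Greedy placement against the best schedule).** *Under either condition in (14),*
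$$
R(\mathcal G_l)\ge\big(1-(1-1/m)^l\big)R^\star\ge\big(1-e^{-l/m}\big)R^\star .
$$

*Proof.* We use the recursion of Nemhauser, Wolsey and Fisher [12]. By Theorem 4,
$$
R^\star-R(\mathcal G_{l+1})\le(1-1/m)\big(R^\star-R(\mathcal G_l)\big).
$$
Iterate from $R(\emptyset)=0$. ∎

**Corollary 1 (The gap in terms of the system's size).** *Let $q=n/r$.*

1. *If $\|A\|\le1$, then $\Gamma\le\sqrt q+1$. If also $r=1$, then $\Gamma\le\sqrt n$.*
2. *If $\operatorname{spr}(A)\le1$, then $\Gamma\le(4+o(1))\,q/\log q$, where the $o(1)$ term depends only on $q\to\infty$.*

*Proof.* If there are fewer than $r$ sensors, then $\Gamma=1$. Otherwise, take $l=r$ in Theorem 5. For $0<s\le1$,
$$
\frac1{1-e^{-s}}=\frac12+\frac12\coth\frac s2\le\frac1s+\frac12+\frac s{12}\le\frac1s+\frac7{12}.
$$
Hence $\Gamma\le m/r+7/12$.

In the first case, $m/r\le\sqrt{q+1}\le\sqrt q+\sqrt2-1$, and $\sqrt2-1+7/12<1$. For $r=1$, the first inequality of Theorem 5 gives $\Gamma\le m=\sqrt n$. In the second case, take $L=\log q-2\log\log q$. ∎

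Next, we return to the finite observation intervals of [1]. An interval of length $k+1$ acts like a damping of order $1/(k+1)$.

**Theorem 6 (The gap on a finite interval).** *Let $\|A\|\le\mu$ with $0<\mu\le1$, and put*
$$
\tau\equiv\min\{n/r,\ k+1,\ 1/(1-\mu^2)\},
$$
*where $1/0=\infty$. Then $\Gamma_k\le e^2(1+\sqrt\tau)$.*

*Proof.* Let $\gamma=e^{-1/(k+1)}$ and $B=\sqrt\gamma A$. Subscripts indicate the state matrix. We use two facts for $0<a\le1$. First, $P\succeq aP'$ implies $P^+\succeq aP'^+$. Second, $\log\det(I+aX)\ge a\log\det(I+X)$ for $X\succeq0$.

For any schedule, induction gives $P_{t,B}\succeq\gamma^tP_{t,A}$. By (3),
$$
J_{k,A}^\star\le\gamma^{-k}J_{k,B}^\star\le e(k+1)R_B^\star.\tag{15}
$$

Now fix a placement $\mathcal S$ in the system $B$. Its covariances $P_t$ increase to a fixed point $P_\infty\preceq I/(1-\gamma)$. Thus $P_0\succeq(1-\gamma)P_\infty$. If $P_t\succeq aP_\infty$, then
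$$
P_{t+1}\succeq I+a(P_\infty-I)\succeq\big(1-\gamma(1-a)\big)P_\infty .
$$
Therefore $P_t\succeq(1-\gamma^{t+1})P_\infty$. By (4) and (3),
$$
J_{k,A}(\mathcal S)\ge R_B(\mathcal S)\sum_{t=0}^k(1-\gamma^{t+1})\ge(k+1)R_B(\mathcal S)\int_0^1(1-e^{-s})\,ds=\frac{k+1}eR_B(\mathcal S).
$$
With (15), this gives $\Gamma_{k,A}\le e^2\Gamma_B$.

By Corollary 1, $\Gamma_B\le1+\sqrt{n/r}$. By Theorem 1 and (11),
$$
\Gamma_B\le1+\sqrt{\frac{\mu^2\gamma}{1-\mu^2\gamma}}.
$$
The last fraction is at most $1/(1-\mu^2)$, and also at most $\gamma/(1-\gamma)\le k+1$. ∎

## VI. Examples and Discussion

We now construct systems that match the preceding bounds. All use state sensors. The *cyclic schedule* reads the states $tr+1,\dots,tr+r$ modulo $n$ at time $t$. It reads each state exactly $r$ times in any $n$ consecutive steps.

### A. Decoupled States

**Theorem 7 (Lower bounds from $A=\mu I$).** *Let $A=\mu I$.*

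1. *If $0<\mu<1$, then $\sup_{n,\nu}\Gamma=g(\mu)$ for every $r$.*
2. *If $\mu=1$, every placement has $R(\mathcal S)\le|\mathcal S|\sqrt\nu$, while $R^\star\ge(1-o(1))\sqrt{nr\nu}$ as $\nu\to0$. Hence $\sup_\nu\Gamma\ge\sqrt{n/r}$. For $r=1$ and $\lambda=u(1,\nu)$, inequality (12) is an equality for every $\nu$.*
3. *If $\mu>1$, then $\Gamma\to n/r$ as $\nu\to0$.*
4. *If $0<\mu\le1$ and $\nu=16/\tau$, with $\tau$ as in Theorem 6, then $\Gamma_k\ge\sqrt\tau/5$.*

*Proof.* The states are uncorrelated, so information adds over them, and $R(\mathcal S)=|\mathcal S|\,u(\mu,\nu)$.

*Part 1.* Let $n=Mr$ and $\xi=\nu/(1-\mu^2)$. After the first round of the cyclic schedule, each measured state has prediction variance at least $\sum_{j<M}\mu^{2j}$. Hence
$$
\liminf_{M\to\infty}\Gamma\ge\frac{\log(1+\xi)}{u(\mu,\nu)}.
$$
By (10), the supremum of the right side over $\nu$ is $g(\mu)$. Theorem 1 gives the reverse inequality.

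*Part 2.* Follow one state through $n$ steps of the cyclic schedule, starting with variance $P$. Its variance undergoes $n$ additions $P\mapsto P+1$ and $r$ updates $P\mapsto P/(1+\nu P)$. The update is increasing and $1$-Lipschitz, so performing all additions first can only lower the result.

The final variance is therefore at least $((P+n)^{-1}+r\nu)^{-1}$. The iterates of this increasing map converge to the positive solution $P_*$ of
$$
P_*(P_*+n)=\frac n{r\nu}.
$$
Omitting the additions shows that the $n$ steps collect at least $\log(1+r\nu P)$ from this state. There are $n$ states, so
$$
R^\star\ge\log(1+r\nu P_*)=(1-o(1))\sqrt{nr\nu}.
$$
For $r=1$, each state accumulates noise of variance $n$ between readings. The cyclic schedule then has rate $u(1,n\nu)$, and (6) gives equality in (12).

*Part 3.* For $k\ge n$, the cyclic schedule reads each state at some time $t>k-n$. That reading alone gives information at least $\log(1+\nu\mu^{2t})$. Hence $R^\star\ge2n\log\mu$, which is the familiar entropy production of unstable modes [13]. By (6), $u(\mu,\nu)\to2\log\mu$ as $\nu\to0$. Proposition 3 gives the matching upper bound.

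*Part 4.* Let $M=\lceil\tau/2\rceil\le\tau$, and cycle through $M$ disjoint groups of $r$ states. For $j<M$, we have $\mu^{2j}\ge1-j/\tau\ge1/2$. So, at each time $t\ge M-1$, the measured states have prediction variance at least $M/2\ge\tau/4$.

There are at least $(k+1)/2$ such times, and hence $J_k^\star\ge\frac12r(k+1)\log5$. Every placement of at most $r$ sensors collects at most $r(k+1)\sqrt\nu=4r(k+1)/\sqrt\tau$. The claim follows because $(\log5)/8>1/5$. ∎

Part 2 shows that, for contractions, $m$ cannot be reduced below $\sqrt{nr}$ in Theorem 4. It also shows that a placement may need about $\alpha\sqrt{nr}$ sensors to attain a fraction $\alpha$ of $R^\star$, whichever algorithm selects it.

For well-damped systems, scheduling gains little at any size. For instance, $g(0.5)\approx1.13$, $g(0.9)\approx2.05$ and $g(0.99)\approx5.91$.

### B. Integrator Chain Networks

Let $A_d$ be the $d\times d$ matrix with $-1$ on the diagonal, $1$ on the first subdiagonal, and zeros elsewhere. This is the integrator chain used as an illustration in [1]. Disjoint chains of logarithmic length are extremal, up to a constant factor, among all systems of spectral radius at most one.

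**Theorem 8 (Lower bound from integrator chains).** *Let $n\ge rMd$. Let $A$ be block diagonal, with $rM$ blocks $A_d$ and zeros in the remaining positions. Then*
$$
\liminf_{\nu\to0}\Gamma\ge M^{1-1/(2d)}.
$$
*Consequently, as $q=n/r\to\infty$, the worst-case gap for $\operatorname{spr}(A)\le1$ is at least $(2/e-o(1))\,q/\log q$.*

*Proof.* By (3), we may replace $A$ by $-A$. Put
$$
b=\nu^{1/(2d)},\qquad \kappa=\frac1{2\pi}\int_{\mathbb R}\log(1+s^{-2d})\,ds.
$$
After damping by $\rho<1$, state $j$ of a chain has spectral density
$$
K_{j,\rho}(\omega)=\sum_{i=1}^j\rho^{2(i-1)}|1-\rho e^{\mathrm i\omega}|^{-2i}.
$$

*Placements.* We have $|1-\rho e^{\mathrm i\omega}|\ge\sqrt\rho\,|1-e^{\mathrm i\omega}|$. Thus (8), (4) and dominated convergence show that every single sensor on a chain has rate at most
$$
\Big\langle\log\Big(1+b^{2d}\sum_{i=1}^d|2\sin(\omega/2)|^{-2i}\Big)\Big\rangle=(\kappa+o(1))\,b .
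$$
For the equality, substitute $\omega=bs$. For $b\le1$, the integrand is bounded by the integrable function $\log(1+\sum_{i=1}^{d}|\pi/(2s)|^{2i})$, and it converges to $\log(1+s^{-2d})$.

A state outside the chains has rate $\log(1+\nu)=o(b)$. By Fact 2, every placement of $r$ sensors therefore has rate at most $r(\kappa+o(1))b$.

*A schedule.* Read the last state of $r$ chains at each step, returning to each chain after $M$ steps. For $\rho<1$, a chain sampled every $M$ steps is again a stable time-invariant system. Its noiseless output has spectral density
$$
\frac\nu M\sum_{j=0}^{M-1}K_{d,\rho}\Big(\frac{\omega+2\pi j}M\Big)\ge\frac\nu MK_{d,\rho}(\omega/M).
$$
Formula (8) applies to the sampled chain after its process noise is normalized, because rates do not depend on the initial covariance. Let $\rho\uparrow1$, and use (4), Fatou's lemma and $|1-e^{\mathrm i\theta}|\le|\theta|$. This gives
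$$
R^\star\ge r\big\langle\log(1+\nu M^{2d-1}|\omega|^{-2d})\big\rangle=r(\kappa+o(1))\,bM^{1-1/(2d)}.
$$
The first claim follows.

For the second, take $d=\lceil\frac12\log q\rceil$ and $M=\lfloor q/d\rfloor$. Then $M^{1/(2d)}\le e$, and $M=(2-o(1))q/\log q$. ∎

Theorems 1, 7 and 8, Corollary 1 and Proposition 3 together establish the table in Section I.

### C. The Role of the Assumptions

**Proposition 4 (Time invariance and process noise are needed).** *For any $r\le n$, the gap $\Gamma_k$ can be arbitrarily close to $n/r$ in each of these cases:*

1. *Assumption 1 holds, and the system is time-variant with $\|A_t\|\le1$.*
2. *$A=I$, and there is no process noise, so that $z=x_0$.*

*Proof.* For the first case, use $n$ phases of $\ell$ steps each. In phase $j$, let $A_t$ be the coordinate projection onto the states $j,\dots,j+r-1$ modulo $n$. Write $u=u(1,\nu)$.

The schedule that reads these states collects at least $(1-o(1))n\ell ru$ as $\ell\to\infty$. Each state is retained in only $r$ phases. A fixed sensor therefore collects at most $r\ell u+n\ell\log(1+\nu)$. Hence
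$$
\liminf_{\ell\to\infty}\Gamma_{n\ell-1}\ge\frac{nu}{ru+n\log(1+\nu)}.
$$
This tends to $n/r$ as $\nu\to0$, since $u\sim\sqrt\nu$.

In the second case, a state that is read $j$ times contributes $\log(1+\nu j)$. As $k\to\infty$, the best placement collects $r\log k+O(1)$, and the cyclic schedule collects $n\log k+O(1)$. No schedule collects more than $n\log(1+\nu(k+1))$. ∎

On the other hand, our upper bounds allow arbitrary scalar sensors, so they extend to unequal sensor noise and to any constant $\mathbb C(w_t)=W\succ0$. One passes to the coordinates $W^{-1/2}x$, in which the condition $\|A\|\le\mu$ becomes $AWA^\top\preceq\mu^2W$. Theorem 6 then requires $\mathbb C(x_0)=W$. The statements on rates hold for any $\mathbb C(x_0)\succ0$.

## VII. Concluding Remarks

We compared fixed and scheduled sensors under the $\log\det$ error of [1], for time-invariant systems with identity process-noise covariance. The worst-case long-run gap is $g(\mu)$ for strict contractions, within one of $\sqrt{n/r}$ for contractions, of order $(n/r)/\log(n/r)$ for spectral radius at most one, and $n/r$ once any exponential instability is allowed. For contractions, the greedy guarantee of [1] holds in the long run against all schedules when $r$ is replaced by $\sqrt{r(n+r-1)}$.

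Three constants remain undetermined. We do not know whether the worst-case gap for contractions is exactly $\sqrt{n/r}$ when $1<r<n$. For spectral radius at most one, we have only bounded the leading factor between $2/e$ and $4$. On finite intervals, the upper and lower bounds differ by an absolute constant factor.
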